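\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Determining a real planar source from finitely many phaseless receivers by an auxiliary scatterer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse source problem for the biharmonic and Helmholtz equations in the plane when only the modulus of the field is recorded, at finitely many points and on an interval of wave numbers. In free space no finite set of receivers determines the source, even with the phase. We prove that one known passive scatterer removes this obstruction. It may be any clamped or sound-soft obstacle with nonempty interior and connected exterior, or any nonzero bounded nonnegative potential. If the source and the scatterer lie in a disc, then almost every choice of eleven receivers outside the disc determines every real $L^2$ source of the biharmonic equation up to sign. For the Helmholtz equation three receivers suffice, and this number cannot be lowered in general. No reference source is used. For a generic smooth obstacle, one receiver suffices for either equation. On a $d$-dimensional space of real sources, almost every choice of $2d-1$ wave numbers gives Lipschitz stability, with a constant that we do not estimate.
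\end{abstract}

\noindent\textbf{Keywords:} biharmonic equation, Helmholtz equation, inverse source problem, phaseless data, sparse receivers, auxiliary scatterer

\section{Introduction}

Identifying a source from the waves that it emits is a basic task in acoustic imaging and in the monitoring of thin elastic plates. A source that is independent of the wave number is determined by multi-frequency measurements on a surrounding curve or surface. We refer to \cite{BLT} for the Helmholtz equation and to \cite{CGYZ,LYZ} for the biharmonic equation. Actual measurements often fall short of this setting in two ways: the phase is missing, and there are only a few receivers.

The missing phase is usually supplied by reference waves \cite{JLZ,ZGLL}. For plates, Chang, Guo and Zhao \cite{CGZ} add at least twenty auxiliary point sources, adjusted to the wave number. They recover the source from the values of $|u|$ and $|\Delta u|$ on a full circle. Phase recovery for biharmonic scattering at a fixed frequency is studied in \cite{CX}. Analyticity in the wave number was used by Klibanov \cite{Kl} for phaseless coefficient problems.

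With finitely many receivers, the known results concern special sources or partial information. Liu, Shi and Wang \cite{LSW} identify $N$ point sources in a plate from $4N-1$ phased sensors, and sparse far-field data give information on the support \cite{AHLS,GS}. Some such restriction is necessary in free space. A receiver there sees only the circular means of the source about its own position, and a finite set of centers never determines a compactly supported function \cite{AQ}.

Bounded bodies behave differently, because their discrete spectrum lets one point separate the modes. This underlies one-channel time reversal \cite{DF} and the two-point uniqueness theorem of \cite{HR} for the heat equation in a disc. In the open plane the continuous spectrum has infinite multiplicity, and that mechanism is not available.

In this paper we replace the auxiliary sources of \cite{CGZ} by one auxiliary scatterer, and show that it compensates for both the missing phase and the missing receivers. The scatterer is a known obstacle with nonempty interior and connected exterior, a known nonzero bounded potential $V\ge0$, or a combination of the two. It can be arbitrarily small or weak, and it need not trap waves. The source is any $L^2$ function supported in a disc that contains the scatterer. The receivers lie outside that disc, and the wave numbers fill an arbitrarily short interval. Theorems~\ref{thm:main} and~\ref{thm:generic} show that the following numbers of receivers, in almost every position, determine all such sources.
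\begin{center}
\begin{tabular}{lcc}
\hline
 & data $u$, & data $|u|$, real source\\
 & complex source & (up to sign)\\
\hline
biharmonic, every such scatterer & 6 & 11\\
Helmholtz, every such scatterer & 2 & 3\\
either equation, generic smooth obstacle & 1 & 1\\
\hline
\end{tabular}
\end{center}
The first two rows are the main result; they involve no genericity assumption on the scatterer or the source. The numbers in the second row are optimal. We do not know the optimal numbers for plates. In contrast to \cite{CGZ}, we give no numerical method, and we prove stability only on finite-dimensional spaces of sources.

The proof has two stages. In the first, we continue the data around the branch point $k=0$ and show that $k$ and $\log k$ can be treated as independent variables. The modulus then determines the field up to one meromorphic factor with a symmetry. In the second, we send the frequency to zero while the logarithmic variable grows at a prescribed rate. Each rate isolates finitely many multipoles and leads to a matrix eigenvalue problem of bounded size. Its multiplicities bound the number of receivers, and a parity argument removes the unknown factor.

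Several ingredients have precedents. Relations between the sheets of the logarithmic covering are studied in \cite{CH}, and convergent expansions in $k$ and $\log k$ in \cite{MS}. Our matrices $\Gamma_j$ are related to generalized polarization tensors \cite{AK}. The passage from $m$ phased to $2m-1$ phaseless measurements uses the counting idea of \cite{BCE}. Splitting eigenvalues by boundary perturbations is classical for bounded domains; see \cite{OZ} for plates.

Section~\ref{sec:pre} sets up the problem, and Sections~\ref{sec:phase} and~\ref{sec:low} carry out the two stages. Section~\ref{sec:unique} proves uniqueness and finite-dimensional stability. Section~\ref{sec:one} treats a single receiver. Section~\ref{sec:ex} gives examples that show the role of the hypotheses.

\section{Preliminaries}\label{sec:pre}

We formulate the problem for both equations at once, and then embed their fundamental solutions in a two-parameter family.

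\subsection{Model problem}

Let $L=(-\Delta)^s$, where $s=2$ for the biharmonic equation and $s=1$ for the Helmholtz equation. Fix a disc $B_R=\{x\in\R^2:|x|<R\}$.

\begin{definition}[Auxiliary scatterer]\label{def:sc}
Let $D\subset B_R$ be compact, possibly empty, with $\Omega=\R^2\setminus D$ connected. Let $V\in L^\infty(\R^2)$ be nonnegative and vanish outside $B_R\setminus D$. The pair $(D,V)$ is an auxiliary scatterer if $D$ has an interior point or $V\neq0$.
\end{definition}

A \emph{source} is a function $S\in L^2(B_R\setminus D)$, extended by zero. Its field $u=u_S(\cdot,k)$ solves
\begin{equation}\label{eq:model}
Lu+Vu-k^{2s}u=S\ \text{ in }\Omega,\qquad \chi u\in H_0^s(\Omega)\ \text{ for all }\chi\in C_c^\infty(\R^2),
\end{equation}
with the Sommerfeld condition on $u$, and also on $\Delta u$ if $s=2$. Here $H_0^s(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in $H^s(\R^2)$. On a smooth boundary this means $u=0$ for $s=1$, and the clamped condition $u=\partial_\nu u=0$ for $s=2$.

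By Lemma~\ref{lem:mero} below, this problem is uniquely solvable for all $k>0$ outside a discrete set. Let $\mathbb K\subset(0,\infty)$ be any nonempty open interval avoiding that set.

\begin{problem}[Phaseless inverse source problem with finitely many receivers]
Given $(D,V)$ and points $x_1,\dots,x_M$ outside $\overline{B_R}$, determine a real source $S$, up to sign, from
\[
\{|u_S(x_i,k)|:\ i=1,\dots,M,\ k\in\mathbb K\}.
\]
\end{problem}

All pairings below are bilinear. For a compact set $F$, let $H_F^{-s}$ consist of the elements of $H^{-s}(\R^2)$ supported in $F$. Put
\[
Y=H^{-s}_{\overline{B_R}},\qquad X=H_D^{-s}\times L^2(B_R\setminus D).
\]
For $\phi=(\phi',\phi'')$ and $\psi=(\psi',\psi'')$ in $X$, set
\[
J\phi=\phi'+\sqrt V\phi''\in Y,\qquad [\psi,\phi]=\int\psi''\phi''\,\mathrm dx.
\]
For $u\in H^s_{\rm loc}(\R^2)$, consider the condition
\begin{equation}\label{eq:C}
\langle J\psi,u\rangle=[\psi,\phi]\qquad\text{for all }\psi\in X.
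\end{equation}
By the Hahn--Banach theorem, it says that $u$ satisfies the boundary condition in \eqref{eq:model} and that $\phi''=\sqrt Vu$. Let $\Phi_k$ be the outgoing fundamental solution of $L-k^{2s}$. The direct problem is then equivalent to finding $\phi\in X$ such that $u=\Phi_k*(S-J\phi)$ satisfies \eqref{eq:C}.

\subsection{A family of fundamental solutions}

Write $r=|x|$. For $\omega>0$, the decaying fundamental solution of $L+\omega^2$ is
\[
G_\omega=\frac{K_0(\omega r)}{2\pi}\quad(s=1),\qquad
G_\omega=-\frac{\Im K_0(\sqrt{\ii\omega}\,r)}{2\pi\omega}\quad(s=2).
\]
Its continuation to $\log\omega=s\log k-\ii\pi/2$ is $\Phi_k$. Recall that $K_0(z)+I_0(z)\log z$ is an entire function of $z^2$ with real coefficients. For a real constant $\tau_*$, to be fixed shortly, we can therefore write
\begin{equation}\label{eq:G}
G_\omega=E_\omega+\omega^{-1}\Theta_\omega+(\log\omega+\tau_*)\Psi_\omega,
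\end{equation}
where
\[
\begin{aligned}
&\Theta_\omega=0,&&\Psi_\omega=-\frac{I_0(\omega r)}{2\pi}&&(s=1),\\
&\Theta_\omega=\frac{\Re I_0(\sqrt{\ii\omega}\,r)}{8},\qquad&&\Psi_\omega=\frac{\Im I_0(\sqrt{\ii\omega}\,r)}{4\pi\omega}\qquad&&(s=2).
\end{aligned}
\]
The functions $\Theta_\omega$, $\Psi_\omega$ and $E_\omega-s\Psi_\omega\log r$ extend to entire functions of $(\omega^2,r^2)$ with real coefficients. The first two are annihilated by $L+\omega^2$. Hence $E_0$ is a fundamental solution of $L$, and
\begin{equation}\label{eq:Phi}
\Phi_{\omega,\tau}=E_\omega+\omega^{-1}\Theta_\omega+\tau\Psi_\omega
\end{equation}
is a fundamental solution of $L+\omega^2$ for all $\omega\in\C\setminus\{0\}$ and $\tau\in\C$.

\begin{lemma}\label{lem:coer}
One can choose $\tau_*$ and $c>0$, depending only on $R$ and $s$, such that $\langle\rho,E_0*\rho\rangle\ge c\|\rho\|_Y^2$ for all real $\rho\in Y$ with $\langle\rho,1\rangle=0$.
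\end{lemma}

\begin{proof}
The function $\Theta_0$ is constant. The function $\Psi_0$ is constant for $s=1$ and equals $r^2/(16\pi)$ for $s=2$. If $\rho$ annihilates the polynomials of degree less than $s$, neither kernel contributes to the quadratic form. Letting $\omega\to0$ in \eqref{eq:G} then gives
\[
\langle\rho,E_0*\rho\rangle=\frac1{4\pi^2}\int\frac{|\hat\rho(\xi)|^2}{|\xi|^{2s}}\,\mathrm d\xi\ge c\|\rho\|_Y^2.
\]
This settles $s=1$. For $s=2$ and $\langle\rho,1\rangle=0$, increasing $\tau_*$ by $\lambda$ adds $\lambda|\langle\rho,x\rangle|^2/(8\pi)$ to the form. The form is bounded, and it is coercive where $\langle\rho,x\rangle=0$. So a large $\lambda$ makes it coercive.
\end{proof}

We fix this $\tau_*$. Define $A(\omega,\tau):X\to X^*$ by
\[
\langle\psi,A(\omega,\tau)\phi\rangle=\langle J\psi,\Phi_{\omega,\tau}*J\phi\rangle+[\psi,\phi].
\]
When this operator is invertible, there is a unique $\phi\in X$ for which
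\[
U_S(\cdot\,;\omega,\tau):=\Phi_{\omega,\tau}*(S-J\phi)
\]
satisfies \eqref{eq:C}. The measured field corresponds to $\tau=\log\omega+\tau_*$.

\section{Phase information by analytic continuation}\label{sec:phase}

In this section we fix $x$ with $|x|>R$, omit it from the notation, and put
\[
F_S(\zeta)=U_S(\mathrm e^\zeta,\zeta+\tau_*).
\]
We use the meromorphic Fredholm theorem \cite[Theorem XIII.13]{RS}. It concerns a meromorphic family $T(z)$ of compact operators on a connected open set, with principal parts of finite rank. If $\mathrm{Id}+T(z)$ is invertible at one point, then its inverse is meromorphic.

\begin{lemma}\label{lem:mero}
\begin{enumerate}
\item[(a)] For $\omega>0$, the operator $A(\omega,\tau)$ is invertible if $\Im\tau>0$ or $\tau=\log\omega+\tau_*$. The function $U_S(\omega,\cdot)$ is holomorphic in $\Im\tau>0$ and is $O(|\tau|^3)$ in $\Im\tau\ge1$.
\item[(b)] $F_S$ is meromorphic on $\C$, and it is real on $\R$ if $S$ is real. The direct problem is uniquely solvable outside a discrete subset of $(0,\infty)$, and $u_S(x,k)=F_S(s\log k-\ii\pi/2)$.
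\item[(c)] For $\Im\tau>0$, the function $U_S(\cdot,\tau)$ is meromorphic on $\C$, including at $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega>0$ and $\tau_0=\log\omega+\tau_*$. The form of $A(\omega,\tau_0)$ is real and symmetric. On real $\phi$ it dominates a multiple of $\|J\phi\|_Y^2+\|\phi''\|_{L^2}^2$, and hence of $\|\phi\|_X^2$. In the associated inner product, $A(\omega,\tau)$ is represented by $\mathrm{Id}+(\tau-\tau_0)T$ with $T$ bounded and self-adjoint. For $\Im\tau>0$ the inverse has norm at most $|\tau-\tau_0|/\Im\tau$. Since \eqref{eq:Phi} is affine in $\tau$, (a) follows.

By elliptic regularity, convolution with $\Phi_{\omega,\tau}-G_1$ maps $Y$ into $H^{3s}_{\rm loc}$. So $A(\omega,\tau)$ is a compact perturbation of the invertible operator $A(1,\tau_*)$. It is holomorphic for $\omega\ne0$. At $\omega=0$ its principal part comes from the constant kernel $\Theta_0$ and has rank at most one. The Fredholm theorem, applied in $\zeta$ and in $\omega$, gives (b) and (c).
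\end{proof}

We write $U_S\equiv0$ if $U_S(\omega,\tau)=0$ for all $\omega>0$ and $\Im\tau>0$.

\begin{lemma}\label{lem:phase}
\begin{enumerate}
\item[(a)] If $u_S(x,k)=0$ for $k\in\mathbb K$, then $U_S\equiv0$.
\item[(b)] Let $f,g$ be real sources with $\Re\big(u_f(x,k)\overline{u_g(x,k)}\big)=0$ for $k\in\mathbb K$, and suppose that $U_g\not\equiv0$. Then there is an odd meromorphic function $P$ on $\C$ such that
\begin{equation}\label{eq:P}
U_f(\omega,\tau)=P(\omega)U_g(\omega,\tau)
\end{equation}
whenever $\Im\tau>0$ and $\omega>0$ is not a pole of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\omega>0$ and $l=1,2,\dots$, put $\tau_l=\log\omega+\tau_*+2\pi\ii l$. Then
\[
U_S(\omega,\tau_l)=F_S(\log\omega+2\pi\ii l).
\]
The points $\tau_l$ violate the Blaschke condition in the half-plane $\Im\tau>1$, where $\tau^{-3}U_S(\omega,\tau)$ is bounded. Thus $U_S(\omega,\cdot)$ vanishes identically if it vanishes at all $\tau_l$. In (a) we have $F_S\equiv0$, which proves the claim.

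In (b), $F_g\not\equiv0$ by the same argument. Since $F_f$ and $F_g$ are real on $\R$, the hypothesis reads
\[
F_f(\zeta-\tfrac{\ii\pi}2)F_g(\zeta+\tfrac{\ii\pi}2)+F_f(\zeta+\tfrac{\ii\pi}2)F_g(\zeta-\tfrac{\ii\pi}2)=0
\]
on a real interval, and hence on $\C$. So $F_f/F_g$ changes sign under $\zeta\mapsto\zeta+\ii\pi$. It therefore equals $P(\mathrm e^\zeta)$ for an odd meromorphic function $P$ on $\C\setminus\{0\}$. This gives \eqref{eq:P} at all $\tau_l$, and so for all $\Im\tau>0$.

Finally, fix $\tau$ with $\Im\tau>0$ for which $U_g(\cdot,\tau)$ is not identically zero. By the identity theorem, $P=U_f(\cdot,\tau)/U_g(\cdot,\tau)$. Lemma~\ref{lem:mero}(c) shows that $P$ is meromorphic at $0$.
\end{proof}

\section{Low-frequency limits}\label{sec:low}

We now compute the limits of $U_S$ along a sequence of curves on which $\omega\to0$.

\subsection{Expansion of the kernel}

Let $\cH_n$ be the space of real homogeneous harmonic polynomials of degree $n$. For $s=1$, put $\cV_j=\cH_j$ for $j\ge0$. For $s=2$, put
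\[
\cV_0=\cH_0,\qquad\cV_1=\cH_1,\qquad\cV_2=r^2\cH_0,
\]
\[
\cV_{l+2}=\cH_{2l}\oplus r^2\cH_{2l}\oplus\cH_{2l+1}\oplus r^2\cH_{2l-1}\qquad(l\ge1).
\]
Let $\cP_j=\cV_0\oplus\dots\oplus\cV_j$. In both cases $\bigcup_j\cP_j$ is the space of all real polynomials $p$ with $Lp=0$. We complexify these spaces when needed.

Let $h_0=1$ and $h_n=r^n(\cos n\theta,\sin n\theta)$ for $n\ge1$. The components of $h_n$ and of $r^2h_n/(4n+4)$ provide bases of the spaces above, and we identify $\cV_j$ with its coordinate space. Set
\[
m_1=2,\qquad m_2=6.
\]

\begin{lemma}\label{lem:kernel}
Let $j\ge1$, and let $(e_\alpha)$ be the basis of $\cP_j$. There is an invertible real symmetric matrix $Q_j$ on $\cV_j$, with at most $m_s$ eigenvalues of each sign, that has the following property. For each $\sigma$ with $\Im\sigma>0$ there is a curve $\tau=\tau_j(\omega,\sigma)$ in the upper half-plane along which, as $\omega\downarrow0$,
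\begin{equation}\label{eq:exp}
\Phi_{\omega,\tau}(x-y)=E_0(x-y)+\sum_{\alpha,\beta}N_{\alpha\beta}(\omega)\,e_\alpha^\omega(x)\,e_\beta^\omega(y)+o(1).
\end{equation}
Here $e_\alpha^\omega\to e_\alpha$ in $C^\infty(\R^2)$, and
\[
N(\omega)^{-1}\to0\oplus(\sigma Q_j)^{-1}\quad\text{on }\cP_{j-1}\oplus\cV_j.
\]
The remainder tends to zero as an operator from $Y$ to $H^s(B_{R+1})$, and as a functional on $Y$ for each fixed $|x|>R$.
\end{lemma}

\begin{proof}
The difference $E_\omega-E_0$ is such a remainder, and so is any kernel that tends to zero in $C^\infty$. Graf's addition theorem gives
\begin{equation}\label{eq:Graf}
I_0(\eta|x-y|)=\sum_{n\ge0}\gamma_n(-\eta^2)^nZ_n(x)\cdot Z_n(y),
\end{equation}
where $\gamma_0=1$, $\gamma_n=2\cdot4^{-n}(n!)^{-2}$ for $n\ge1$, and
\[
Z_n=n!\Big(\frac2{\eta r}\Big)^nI_n(\eta r)\,h_n=\Big(1+\frac{\eta^2r^2}{4n+4}+O(\eta^4)\Big)h_n.
\]
The series converges in $C^\infty$, uniformly for bounded $\eta$, and its tail from the index $n$ on is $O(|\eta|^{2n})$.

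\emph{Case (i): $s=1$.} Take $\eta=\omega$ and $\tau=\sigma\omega^{-2j}$. In $\tau\Psi_\omega$, the coefficients of the terms with $n<j$ tend to infinity, and the terms with $n>j$ sum to $O(\omega^2)$. The term $n=j$ gives for $Q_j$ a nonzero real multiple of the $2\times2$ identity.

\emph{Case (ii): $s=2$.} Take $\eta^2=\ii\omega$ and write $Z_n=p_n+\ii\omega q_n$ with $p_n,q_n$ real. Then
\[
p_n=h_n+O(\omega^2),\qquad q_n=\frac{r^2h_n}{4n+4}+O(\omega^2).
\]
Abbreviate $p_n(x)\cdot q_n(y)$ to $p_nq_n$, and similarly for the other products. The imaginary part of \eqref{eq:Graf} yields $4\pi\Psi_\omega(x-y)=\sum_{l\ge0}(-\omega^2)^lb_l$, where
\begin{align*}
b_0&=p_0q_0+q_0p_0-\gamma_1p_1p_1,\\
b_l&=\gamma_{2l}(p_{2l}q_{2l}+q_{2l}p_{2l})-\gamma_{2l+1}p_{2l+1}p_{2l+1}-\gamma_{2l-1}q_{2l-1}q_{2l-1}\quad(l\ge1).
\end{align*}
For $l\ge1$, the $8\times8$ coefficient matrix of $b_l$ has two positive and six negative eigenvalues. Also
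\[
\omega^{-1}\Theta_\omega(x-y)=(8\omega)^{-1}p_0p_0+O(\omega).
\]
Write $\tau=4\pi\tau'$.

If $j=l+2\ge3$, take $\tau'=\sigma\omega^{-2l}$. The terms beyond $b_l$ contribute $O(\omega^2)$, and $Q_j$ is the coefficient matrix of $(-1)^lb_l$. The block of $N$ that belongs to $(p_0,q_0)$ is
\[
\begin{pmatrix}(8\omega)^{-1}&\tau'\\ \tau'&0\end{pmatrix}.
\]
Its inverse tends to zero because $|\tau'|\to\infty$ and $\omega|\tau'|^2\to\infty$. Every other block in $\cP_{j-1}$ is a fixed invertible matrix times a scalar that tends to infinity.

If $j=1$ or $j=2$, put $\tilde p_0=p_0+8\omega\tau'q_0$ and complete the square:
\[
(8\omega)^{-1}p_0p_0+\tau'b_0=(8\omega)^{-1}\tilde p_0\tilde p_0-\gamma_1\tau'p_1p_1-8\omega\tau'^2q_0q_0.
\]
For $j=1$ take $\tau'=\sigma$. The last term tends to zero, and $Q_1=-\gamma_1\mathrm{Id}$. For $j=2$ take the principal root $\tau'=(\sigma/\omega)^{1/2}$, which gives $Q_2=-8$. In both cases $\tilde p_0\to1$, and the terms $b_l$ with $l\ge1$ contribute $O(\omega^2|\tau'|)=o(1)$.
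\end{proof}

\subsection{The limit problems}

From now on $(D,V)$ is an auxiliary scatterer. A polynomial that annihilates $JX$ vanishes in the interior of $D$ and almost everywhere on $\{V>0\}$, so it is zero. Consequently,
\begin{equation}\label{eq:onto}
\text{the moment map }X\to\cP_j^*,\quad\phi\mapsto\langle J\phi,\cdot\rangle,\quad\text{is onto for every }j.
\end{equation}
This is where the last condition of Definition~\ref{def:sc} enters. For $j\ge1$, let
\[
X_j=\{\phi\in X:\ J\phi\text{ annihilates }\cP_{j-1}\},\qquad a(\phi,\psi)=\langle J\psi,E_0*J\phi\rangle+[\psi,\phi].
\]
By Lemma~\ref{lem:coer}, the real symmetric form $a$ is coercive on $X_j$.

A \emph{static solution of order $j$} with source $S$ is a pair $(\phi,p)\in X\times\cP_j$ such that $\rho=S-J\phi$ annihilates $\cP_{j-1}$ and the field $w=E_0*\rho+p$ satisfies \eqref{eq:C}. Its \emph{leading part} is the component of $p$ in $\cV_j$.

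\begin{lemma}\label{lem:static}
For every source $S$, every $j\ge1$ and every $v\in\cV_j$, there is exactly one static solution of order $j$ with source $S$ and leading part $v$.
\end{lemma}

\begin{proof}
By \eqref{eq:onto}, the moment condition on $\rho$ describes a coset of $X_j$. By the Lax--Milgram lemma, exactly one $\phi$ in this coset satisfies \eqref{eq:C} for all $\psi\in X_j$. These equations do not involve the component of $p$ in $\cP_{j-1}$. The remaining defect in \eqref{eq:C} is a functional that vanishes on $X_j$. By \eqref{eq:onto}, exactly one choice of that component cancels it.
\end{proof}

For $S=0$ and leading part $v$, denote the solution by $(\phi_v,p_v)$ and its field by $w_v$. Then $\phi_v\in X_j$ and
\begin{equation}\label{eq:Riesz}
a(\phi_v,\psi)=\langle J\psi,v\rangle\qquad(\psi\in X_j).
\end{equation}
By \eqref{eq:onto}, $\phi_v\ne0$ if $v\ne0$. Therefore
\[
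\Gamma_j(v,v')=a(\phi_v,\phi_{v'})=\langle J\phi_v,v'\rangle
\]
defines a positive definite real matrix on $\cV_j$. The matrix
\[
T_j=Q_j\Gamma_j
\]
is invertible and self-adjoint for the inner product $\Gamma_j$. By Sylvester's law of inertia, it has at most $m_s$ eigenvalues of each sign. In particular,
\begin{equation}\label{eq:mult}
\text{every eigenvalue of }T_j\text{ has multiplicity at most }m_s.
\end{equation}

For a real source $S$ and leading part $0$, denote the field by $w_S^j$ and the distribution $\rho$ by $\rho_S^j$. Let $\beta_S^j$ be the vector of moments of $\rho_S^j$ against the basis of $\cV_j$.

\begin{lemma}\label{lem:limit}
Write $Q_j\beta_S^j=\sum_tv_t$, where $t$ runs over the distinct eigenvalues of $T_j$ and $T_jv_t=tv_t$. For $|x|>R$ and $\Im\sigma>0$,
\begin{equation}\label{eq:W}
W_S^j(x,\sigma):=\lim_{\omega\downarrow0}U_S\big(x;\omega,\tau_j(\omega,\sigma)\big)=w_S^j(x)+\sum_t\frac{\sigma}{1+\sigma t}\,w_{v_t}(x).
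\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=S-J\phi$, and let $\mathcal R_\omega$ be the operator of the remainder in \eqref{eq:exp}. Introduce the unknowns $c_\alpha=\sum_\beta N_{\alpha\beta}\langle\rho,e_\beta^\omega\rangle$. Then
\[
U_S=E_0*\rho+\mathcal R_\omega\rho+\sum_\alpha c_\alpha e_\alpha^\omega,
\]
and $(\phi,c)$ solves the linear system that consists of \eqref{eq:C} and
\[
\big(\langle\rho,e_\alpha^\omega\rangle\big)_\alpha=N(\omega)^{-1}c.
\]
The operator of this system and its right-hand side converge in norm as $\omega\downarrow0$. The form $a$ is a compact perturbation of that of $A(1,\tau_*)$. We have added equally many scalar unknowns and equations, so the limit operator is Fredholm of index zero.

The limit system says that $(\phi,\sum c_\alpha e_\alpha)$ is a static solution of order $j$, and that its leading part $v$ is $\sigma Q_j$ times the vector of moments of $\rho$ on $\cV_j$. By Lemma~\ref{lem:static}, $\rho=\rho_S^j-J\phi_v$, so this vector is $\beta_S^j-\Gamma_jv$. The limit system thus reduces to
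\[
(\mathrm{Id}+\sigma T_j)v=\sigma Q_j\beta_S^j.
\]
The matrix on the left is invertible because $\sigma$ is not real. Hence the limit operator is injective, and therefore invertible. The solutions converge, and the limit field is $w_S^j+w_v$, which is \eqref{eq:W}.
\end{proof}

\section{Uniqueness and finite-dimensional stability}\label{sec:unique}

Formula \eqref{eq:W} indicates where the receivers should be placed.

\begin{definition}[Admissible receivers]
Let $m=m(D,V)$ be the largest multiplicity of an eigenvalue of any $T_j$, $j\ge1$. Distinct points $x_1,\dots,x_M$ outside $\overline{B_R}$, with $M\ge m$, are admissible if, for every eigenvector $v\ne0$ of every $T_j$, the function $w_v$ vanishes at no more than $m-1$ of them.
\end{definition}

By \eqref{eq:mult}, $m\le m_s$. Admissibility depends neither on the source nor on $\mathbb K$.

\begin{lemma}\label{lem:ae}
For $M\ge m$, almost every $M$-tuple of points outside $\overline{B_R}$ is admissible.
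\end{lemma}

\begin{proof}
Each $w_v$ is real analytic in $|x|>R$. If it vanishes there, it has compact support, so $w_v=E_0*Lw_v=-E_0*J\phi_v$. Then $p_v=0$, and hence $v=0$.

Let $v_1,\dots,v_n$, with $n\le m$, be a basis of an eigenspace. The functions $w_{v_1},\dots,w_{v_n}$ are linearly independent in $|x|>R$. So $\det(w_{v_\alpha}(y_\beta))$ is a nonzero analytic function of $(y_1,\dots,y_n)$ on a connected set, and its zeros form a null set. It remains to take the countable union over all eigenspaces and all choices of $n$ receivers.
\end{proof}

The limits \eqref{eq:W} see only static information about the source. The next two lemmas show that this is enough. Call a real source $S$ \emph{reducible} if $S=(L+V)f$ in $\Omega$ for some real $f\in H_0^s(\Omega)$ that vanishes outside $\overline{B_R}$. Such an $f$ is again a source.

\begin{lemma}\label{lem:reduce}
For every real source $S\ne0$ there are an irreducible real source $S'$ and an integer $n\ge0$ such that
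\[
U_S(x;\omega,\tau)=(-\omega^2)^nU_{S'}(x;\omega,\tau)\qquad(|x|>R,\ \omega>0,\ \Im\tau>0).
\]
\end{lemma}

\begin{proof}
Suppose that $S=(L+V)f$ as above. Then $Lf=S-J\phi$ in $\R^2$ for some $\phi=(\phi',\sqrt Vf)\in X$, and $f$ satisfies \eqref{eq:C} with this $\phi$. Since $f$ has compact support,
\[
f=\Phi_{\omega,\tau}*(S+\omega^2f-J\phi).
\]
So $U_S+\omega^2U_f=f$, and $U_S=-\omega^2U_f$ in $|x|>R$.

It remains to show that the reduction cannot be repeated indefinitely. The open set $\mathcal O=B_{R+1}\setminus D$ is connected. Let $\mathcal T$ be the inverse of $L+V$ with form domain $H_0^s(\mathcal O)$. It is compact, self-adjoint and injective on $L^2(\mathcal O)$.

An infinite chain of reductions would mean that every $\mathcal T^nS$, $n\ge0$, vanishes in $R<|x|<R+1$. The closed span of these functions is nonzero and invariant under $\mathcal T$, so it contains an eigenfunction $\varphi$. Then $(L+V-\lambda)\varphi=0$ in $\mathcal O$ for some $\lambda$, and $\varphi$ vanishes on an open subset. This contradicts the classical unique continuation property for $|\Delta\mathbf z|\le C|\mathbf z|$, applied to $\mathbf z=\varphi$ if $s=1$ and to $\mathbf z=(\varphi,\Delta\varphi)$ if $s=2$.
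\end{proof}

\begin{lemma}\label{lem:visible}
Let $S$ be an irreducible real source, and let the receivers be admissible. Then there is $j\ge1$ such that $W_S^j(x_i,\cdot)$ vanishes identically for at most $m-1$ receivers $x_i$.
\end{lemma}

\begin{proof}
\emph{Case (i): $\beta_S^j\ne0$ for some $j$.} Then some $v_t$ in \eqref{eq:W} is nonzero. The rational function $W_S^j(x_i,\cdot)$ has a pole at $-1/t$ unless $w_{v_t}(x_i)=0$. By admissibility, this happens for at most $m-1$ receivers.

\emph{Case (ii): $\beta_S^j=0$ for all $j$.} Then the static solution of order $j$ with leading part $0$ is also one of order $j+1$ with leading part $0$. By uniqueness they all coincide. Thus $\rho=\rho_S^1$ annihilates every polynomial solution of $Lp=0$, and $w_S^1=E_0*\rho+c$ with a constant $c$.

For large $|x|$, the Taylor series of $y\mapsto E_0(x-y)$ at $0$ converges in $C^\infty$ near $\overline{B_R}$, and each homogeneous term solves $Lp=0$. So $E_0*\rho$ vanishes for large $|x|$, and by analyticity for $|x|>R$. If $c=0$, then \eqref{eq:C} shows that $S$ is reducible, with $f=w_S^1$. Hence $c\ne0$, and $W_S^1(x_i,\sigma)=c\neq0$ at every receiver.
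\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $(D,V)$ be an auxiliary scatterer, and let $x_1,\dots,x_M$ be admissible receivers.
\begin{enumerate}
\item[(a)] The values $u_S(x_i,k)$, $1\le i\le M$, $k\in\mathbb K$, determine every complex source $S\in L^2(B_R\setminus D)$.
\item[(b)] Let $M\ge2m-1$. If real sources $S,\tilde S\in L^2(B_R\setminus D)$ satisfy
\[
|u_S(x_i,k)|=|u_{\tilde S}(x_i,k)|\qquad(1\le i\le M,\ k\in\mathbb K),
\]
then $\tilde S=S$ or $\tilde S=-S$.
\end{enumerate}
In particular, for every auxiliary scatterer and almost every choice of receivers outside $\overline{B_R}$, (b) holds with $M=11$ for the biharmonic equation and with $M=3$ for the Helmholtz equation. Likewise (a) holds with $M=6$ and $M=2$, respectively.
\end{theorem}

\begin{proof}
(a) Suppose that the data of $S$ vanish. Then $F_S\equiv0$ at each receiver. Since $F_{\Re S}$ and $F_{\Im S}$ are real on $\R$, both vanish, so we may assume that $S$ is real. If $S\ne0$, let $S'$ be given by Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:phase}(a), $U_{S'}\equiv0$ at every receiver. Then all $W^j_{S'}$ vanish at $M\ge m$ receivers, contrary to Lemma~\ref{lem:visible}.

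(b) Suppose that $f=S-\tilde S$ and $g=S+\tilde S$ are both nonzero. At every receiver,
\[
\Re(u_f\overline{u_g})=|u_S|^2-|u_{\tilde S}|^2=0\qquad(k\in\mathbb K).
\]
Let $f',g'$ be the irreducible sources given by Lemma~\ref{lem:reduce}. Lemma~\ref{lem:visible} excludes at most $m-1$ receivers for each of them. Since $M>2(m-1)$, there are a receiver $x$, indices $j,j'$ and a number $\sigma$ with $\Im\sigma>0$ such that
\begin{equation}\label{eq:both}
W_{f'}^{j}(x,\sigma)\ne0,\qquad W_{g'}^{j'}(x,\sigma)\ne0.
\end{equation}
In particular $U_g\not\equiv0$ at $x$. Lemmas~\ref{lem:phase}(b) and~\ref{lem:reduce} give
\begin{equation}\label{eq:P1}
U_{f'}(x;\omega,\tau)=P_1(\omega)\,U_{g'}(x;\omega,\tau),
\end{equation}
where $P_1$ is $P$ times an integer power of $-\omega^2$. So $P_1$ is odd and meromorphic at $0$.

Let $\omega\downarrow0$ in \eqref{eq:P1} along $\tau=\tau_{j'}(\omega,\sigma)$. By Lemma~\ref{lem:limit} and \eqref{eq:both}, $P_1(\omega)$ has a finite limit. Hence $P_1$ is regular at $0$, and $P_1(0)=0$ because $P_1$ is odd. Now let $\omega\downarrow0$ along $\tau=\tau_j(\omega,\sigma)$. We obtain
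\[
W_{f'}^j(x,\sigma)=P_1(0)\,W_{g'}^j(x,\sigma)=0,
\]
which contradicts \eqref{eq:both}.

The final assertions follow from $m\le m_s$ and Lemma~\ref{lem:ae}.
\end{proof}

For finitely many unknowns, such as the coefficients of the truncated Fourier series in \cite{CGZ}, finitely many wave numbers are enough. The dimension count below follows the idea of \cite{So}.

\begin{theorem}\label{thm:stab}
Let the scatterer and the receivers be as in Theorem~\ref{thm:main}(b), and let $\mathcal W$ be a $d$-dimensional space of real sources. For almost every $(k_1,\dots,k_{2d-1})\in\mathbb K^{2d-1}$ there is $C>0$ such that
\[
\min_\pm\|S\pm\tilde S\|_{L^2}\le C\max_{i,l}\big||u_S(x_i,k_l)|-|u_{\tilde S}(x_i,k_l)|\big|\qquad(S,\tilde S\in\mathcal W).
\]
The constant depends on $\mathcal W$, the scatterer, the receivers and the wave numbers.
\end{theorem}

\begin{proof}
Let $\mathbb S$ be the unit sphere of $\mathcal W$. For $f,g\in\mathbb S$, put
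\[
\mathcal B(f,g,k)=\sum_{i=1}^M\Big(\Re\big(u_f(x_i,k)\overline{u_g(x_i,k)}\big)\Big)^2.
\]
This function is real analytic. By Theorem~\ref{thm:main}(b), applied to $(g\pm f)/2$, it does not vanish identically in $k$ for any pair $(f,g)$. So each zero in $k$ is a simple zero of some derivative $\partial_k^n\mathcal B$, $n\ge0$. By the implicit function theorem, the set
\[
\{(f,g,k_1,\dots,k_{2d-1}):\ \mathcal B(f,g,k_l)=0\text{ for all }l\}
\]
is covered by countably many smooth graphs over open subsets of $\mathbb S\times\mathbb S$. These have dimension $2d-2$, so their projections to $\mathbb K^{2d-1}$ are null.

For every other choice of wave numbers, compactness and homogeneity give
\[
\|S-\tilde S\|\,\|S+\tilde S\|\le C\max_{i,l}\big||u_S(x_i,k_l)|^2-|u_{\tilde S}(x_i,k_l)|^2\big|.
\]
Since $|u_S|+|u_{\tilde S}|\le C\max_\pm\|S\pm\tilde S\|$ at these points, the estimate follows.
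\end{proof}

\section{A single receiver}\label{sec:one}

If $m=1$, Theorem~\ref{thm:main}(b) needs only one receiver. We show that this is the typical case for obstacles. Let $\mathcal D$ be the set of closures $D\subset B_R$ of smooth domains with connected exterior. Nearby boundaries are normal graphs over $\partial D$, and we use the $C^\infty$ topology on these graphs. This makes $\mathcal D$ a Baire space.

\begin{theorem}\label{thm:generic}
Let $V=0$ and $s\in\{1,2\}$. For all $D$ in a dense $G_\delta$ subset of $\mathcal D$, we have $m(D,0)=1$. For such $D$ and almost every $x$ with $|x|>R$, the function $k\mapsto|u_S(x,k)|$ on $\mathbb K$ determines every real $S\in L^2(B_R\setminus D)$ up to sign.
\end{theorem}

\begin{proof}
It suffices to show, for each $j$, that $T_j$ has simple spectrum on an open dense subset of $\mathcal D$. Since $V=0$, we may drop the second component of $X$ and take $X(D)=H_D^{-s}\subset Y$. The form $a$ and the matrix $Q_j$ do not depend on $D$. We use two standard facts \cite[Chapter 3]{Mc}: test functions in the interior of $D$ are dense in $H_D^{-s}$, and the dual of $H_D^{-s}$ is $H^s(\operatorname{int}D)$.

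\emph{Step 1: openness.} By \eqref{eq:Riesz}, $\phi_v$ is the $a$-orthogonal projection onto $X_j(D)$ of a fixed element of $\{\rho\in Y:\langle\rho,1\rangle=0\}$. So $\Gamma_j$ increases with $D$. Let $D_{\pm\epsilon}$ be the outer and inner parallel sets. Then $\bigcap_{\epsilon>0}X_j(D_\epsilon)=X_j(D)$. Also $\bigcup_{\epsilon>0}X_j(D_{-\epsilon})$ is dense in $X_j(D)$, since finitely many moments can be corrected by fixed test functions. Hence $\Gamma_j(D_{\pm\epsilon})\to\Gamma_j(D)$. By monotonicity, $\Gamma_j$ is continuous on $\mathcal D$, which proves openness.

\emph{Step 2: enlarging the obstacle.} Let $D'\supset D$ be close to $D$, and put $\Lambda=\Gamma_j(D')-\Gamma_j(D)\ge0$. With $w_v$ the field for $D$ and $\varphi=\phi_v(D')-\phi_v(D)$, we have
\[
\Lambda(v,v)=a(\varphi,\varphi),\qquad a(\varphi,\psi)=\langle\psi,w_v\rangle\quad(\psi\in X_j(D')).
\]
Any $\psi\in X(D')$ can be moved into $X_j(D')$ by subtracting an element of $X(D)$ of norm at most $C\|\psi\|$. This does not change $\langle\psi,w_v\rangle$. By duality,
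\begin{equation}\label{eq:Lam}
c\|w_v\|_{H^s(\operatorname{int}D')}^2\le\Lambda(v,v)\le C\|w_v\|^2_{H^s(\operatorname{int}D')},
\end{equation}
with constants that are uniform for $D'\supset D$ in a neighborhood of $D$.

\emph{Step 3: choice of the perturbation.} Let $t$ be an eigenvalue of $T_j$ whose eigenspace $\mathcal E$ has dimension at least two. Each $w_v$ vanishes in $D$ and is smooth up to $\partial D$ from outside. Let $\ell$ be arc length on $\partial D$, and let $\delta$ be the exterior distance to $\partial D$.

If all Cauchy data of $w_v$ vanish, then $Lw_v=0$ in $\R^2$. In that case $w_v=0$ by analyticity, and $v=0$ by the proof of Lemma~\ref{lem:ae}. Hence there is an integer $n$ with $s\le n<2s$ such that
\[
w_v=c_v(\ell)\,\delta^n+O(\delta^{n+1})\qquad(v\in\mathcal E),
\]
and such that the linear functional $v\mapsto c_v(\ell_0)$ on $\mathcal E$ is nonzero for some $\ell_0$. Choose $\Gamma_j$-unit vectors $v_1,v_2\in\mathcal E$ with $c_{v_1}(\ell_0)\ne0$ and $c_{v_2}(\ell_0)=0$.

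Let $\chi\ge0$ be a nonzero smooth function supported near $\ell_0$, and let $D'=D\cup\{0\le\delta\le\epsilon\chi(\ell)\}$. With $\kappa=2(n-s)+1$ and a constant $c'>0$,
\[
\|w_v\|_{H^s(\operatorname{int}D')}^2=\epsilon^\kappa\Big(c'\int c_v^2\chi^\kappa\,\mathrm d\ell+o(1)\Big)\qquad(\epsilon\to0).
\]
If the support of $\chi$ is small enough, \eqref{eq:Lam} gives, for all small $\epsilon>0$,
\begin{equation}\label{eq:ratio}
\Lambda(v_1,v_1)>0,\qquad\Lambda(v_2,v_2)\le\tfrac12\Lambda(v_1,v_1).
\end{equation}

\emph{Step 4: the eigenvalue splits.} Suppose that, along a sequence $\epsilon\to0$, the diagonalizable matrix $T_j+Q_j\Lambda$ has only one eigenvalue $t'$ near $t$. Its eigenspace converges to $\mathcal E$. So for $v\in\{v_1,v_2\}$ it contains a vector $v+z$ with $z$ orthogonal to $\mathcal E$ with respect to $\Gamma_j$. The eigenvalue equation is
\begin{equation}\label{eq:pert}
(t-t')v+(T_j-t')z=-Q_j\Lambda(v+z).
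\end{equation}
Project onto the orthogonal complement of $\mathcal E$. Since $\Lambda\to0$, we get $|z|\le C|\Lambda v|$. Since $\Lambda\ge0$, it follows that
\[
|\Lambda(v,z)|\le C|\Lambda v|^2\le C\|\Lambda\|\,\Lambda(v,v).
\]
Now take the $\Gamma_j$-product of \eqref{eq:pert} with $v$, and use $Q_j\Gamma_jv=tv$. This gives
\[
\frac{t'-t}{t}=\Lambda(v,v+z)=(1+o(1))\,\Lambda(v,v).
\]
The left side is the same for $v_1$ and $v_2$, which contradicts \eqref{eq:ratio}.

Thus an arbitrarily small perturbation increases the number of distinct eigenvalues of $T_j$, unless they are already simple. Finitely many repetitions prove density. Baire's theorem, Lemma~\ref{lem:ae} and Theorem~\ref{thm:main} complete the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The scatterer is needed}

Let $V=0$, and let $D$ be empty or finite. We show that every finite set of receivers misses a nonzero smooth real source, even with phased data. Let $z_1,\dots,z_n$ list the receivers and the points of $D$.

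On a small disc in $B_R\setminus D$, we seek a real operator $\mathcal A=\sum_{|\alpha|\le2n}c_\alpha(y)\partial^\alpha$ that annihilates $h(|y-z_l|)$ for all $l$ and all smooth $h$. By the chain rule, this imposes $n(2n+1)$ homogeneous linear equations, with smooth coefficients, on the $(n+1)(2n+1)$ functions $c_\alpha$. Near a point of maximal rank there is a smooth nonzero solution.

Choose a real test function $\chi$ supported there with $S=\mathcal A^{\mathsf T}\chi\ne0$. Then $(\Phi_k*S)(z_l)=0$ for all $l$ and $k$. The space $H_D^{-s}$ is zero for $s=1$ and is spanned by Dirac masses for $s=2$. So $u_S=\Phi_k*S$, and this field vanishes at every receiver.

Combined with Theorem~\ref{thm:main}, this gives a dichotomy for bounded nonnegative potentials supported in $B_R$, with $D=\emptyset$. Some finite set of phaseless receivers outside $\overline{B_R}$ determines all real sources up to sign if and only if $V\ne0$.

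\subsection{The circular obstacle}

Let $V=0$ and $D=\{|x|\le\varrho\}$. Given receivers $x_1,x_2$, choose nonzero real sources $f$ and $g$ that are odd under reflection in the lines $\R x_1$ and $\R x_2$, respectively. Then $u_f(x_1,\cdot)=0$ and $u_g(x_2,\cdot)=0$. So one phased receiver never suffices. Two phaseless receivers never suffice either, since $g+f$ and $g-f$ give the same data.

Thus the numbers $2$ and $3$ are optimal for the Helmholtz equation, and genericity cannot be dropped from Theorem~\ref{thm:generic}. For plates, the least number of phaseless receivers that works for every auxiliary scatterer lies between $3$ and $11$.

For $s=1$ the admissible positions are explicit. Here $T_j$ is scalar, and $w_v=(1-(\varrho/r)^{2j})v$ outside $D$ for $v\in\cH_j$. So the receivers are admissible exactly when no two of their polar angles differ by a rational multiple of $\pi$.

The corresponding statement fails in $\R^3$. For any finite set of receivers, some spherical harmonic of high degree vanishes in all their directions. Outside a ball, a source with that angular dependence is invisible to them.

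\subsection{Complex sources}

Let $0\ne h\in C_c^\infty(B_R\setminus D)$ and $\lambda\in\C\setminus\R$. Outside $B_R$, the sources $(L+V-\lambda)h$ and $(L+V-\bar\lambda)h$ produce the fields $(k^{2s}-\lambda)u_h$ and $(k^{2s}-\bar\lambda)u_h$, which have the same modulus. The two sources are not proportional, because unique continuation prevents $h$ from being an eigenfunction of $L+V$. Hence Theorem~\ref{thm:main}(b) does not extend to complex sources up to a constant phase, however many receivers are used.

\end{document}
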